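# The limits of super-geometric convergence for optimal consumption and investment in Heston markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berdjane and Pergamenshchikov proved that the Feynman–Kac iteration for the consumption–investment problem converges super-geometrically when the coefficients are bounded and the relative risk aversion is below one. We determine the rate of the same iteration when the risk aversion exceeds one. The market is incomplete and consists of independent Heston stocks, with the Feller condition and a common nonpositive correlation between price and volatility. For constant positive excess returns there is an explicit number $\delta<1$, which decreases with each stock added. The $n$th root of the uniform error has exact order $n^{-\delta}$ if $\delta>0$, $1/\ln n$ if $\delta=0$, and $1$ if $\delta<0$. In the last case the convergence is only geometric, and for one stock we compute the ratio. For excess returns proportional to the variances the convergence is never super-geometric, and the pointwise convergence factor is given by a moment explosion threshold.

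**Key words:** optimal consumption and investment, Heston model, Feynman–Kac mapping, lower bounds, inverse-square potential.

## 1 Introduction

An investor who trades in continuous time must decide how fast to spend and how to invest the rest. Merton [15] solved this problem for constant coefficients. When the coefficients depend on a factor that cannot be hedged, the power transformation of Zariphopoulou [19] linearizes the pure investment problem, but consumption leaves a semilinear equation. Following an approach of Delong and Klüppelberg [5], Berdjane and Pergamenshchikov [4] solve this equation by iterating a Feynman–Kac mapping. For the utility $x^\gamma$ with $0<\gamma<1$ and bounded coefficients, they show that the error after $n$ steps is $O(n^{-\delta n})$ for some $\delta>0$. They ask whether their bound extends to other CRRA utilities [4, Remark 3.3].

Kraft, Seiferling and Seifried [12] extended the method and its super-geometric rate to Epstein–Zin preferences, again for bounded coefficients. For Picard iterations of Lipschitz backward equations, Hutzenthaler, Kruse and Nguyen [9] showed that the sharp rates are $C^n/n!$ and, when the driver depends on the gradient, $C^n/\sqrt{n!}$. Upper bounds with fractional powers of $n!$ appear in [18]. Gutekunst, Herdegen and Hobson [7] give a geometric upper bound for a finite-state factor on an infinite horizon. None of these results gives the rate in the Heston model [8], where the risk premium is unbounded.

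We show that for $\gamma<0$ the boundedness assumption cannot be removed, and we find what happens without it. The market consists of $m$ independent Heston stocks under the conditions of Section 2.1.

We first take constant excess returns, as in the stochastic volatility example of [4]. Stock $i$ contributes an explicit number $\nu_i>0$, and the rate is governed by
$$\delta=1-\frac{\nu_1+\dots+\nu_m}{2(1-\rho^2\gamma)},$$
where $\rho^2$ is the unhedgeable share of the factor noise. For $\delta>0$ the error is $n^{-\delta n}e^{O(n)}$, and every exponent in $(0,1)$ occurs. For $\delta=0$ it is $(\ln n)^{-n}e^{O(n)}$. For $\delta<0$ it lies between two geometric sequences. Thus, however small the excess return of a stock is, enough independent copies of it destroy super-geometric convergence.

We then take excess returns proportional to the variances, as in [11, 14]. Here super-geometric convergence fails for all parameter values allowed in Section 2.1, already for one stock. All these results concern the iteration of [4] with exact expectations. They are not lower bounds for other algorithms.

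The proofs reduce the error to the powers of a positive linear operator whose potential is the optimal consumption rate. We find the singularity of this rate by barriers, and bound the powers from below by test functions that concentrate near zero volatility as $n$ grows. A separate argument excludes cancellation, since the initial error can change sign.

Several ingredients are known. Contraction of concave maps in a logarithmic metric goes back to Thompson [17]. Barriers built from the myopic consumption rate are used in [7]. The role of the Hardy constant is familiar from [3], and competing linear and nonlinear boundary exponents occur in elliptic problems such as [2]. Moment explosions are studied in [1, 6].

Section 2 describes the market and Section 3 states the results. Sections 4 and 5 study the solution and the Feynman–Kac mapping. Section 6 contains the verification argument, Section 7 the proofs of the rates, and Section 8 an example. The Appendix collects auxiliary facts.

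## 2 Market model

Let $W$ and $W^\perp$ be independent $m$-dimensional Brownian motions, and put $U=\rho W^\perp-\sqrt{1-\rho^2}\,W$. The bond pays a constant rate $r$. The stocks and their volatilities satisfy
$$dS^i_t=S^i_t\big(\mu_i(Y_t)\,dt+Y^i_t\,dW^i_t\big),\qquad dY^i_t=\Big(\frac{\beta^2(\ell^0_i+1/2)}{Y^i_t}-\kappa^0_iY^i_t\Big)dt+\beta\,dU^i_t .$$
Each variance $(Y^i)^2$ is a square-root process. We write $\theta_i(y)=(\mu_i(y)-r)/y_i$, $\mathcal Y=(0,\infty)^m$ and $\mathcal K=[0,T]\times\mathcal Y$.

A strategy is a progressively measurable pair $(\pi,c)$ with values in $\mathbb R^m\times[0,\infty)$ and $\int_0^T(|\pi_t|^2+c_t)\,dt<\infty$ a.s. Its wealth solves
$$dX_t=X_t\big(r+\pi_t'\theta(Y_t)-c_t\big)dt+X_t\pi_t'\,dW_t,\qquad X_0=x>0 .$$
The investor maximizes
$$J(x,y,\pi,c)=\frac1\gamma\,\mathbf E_{x,y}\Big(\int_0^T(c_tX_t)^\gamma dt+X_T^\gamma\Big).$$

### 2.1 Conditions

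The following condition is in force throughout.

$\mathbf B_0)$ *$\gamma<0$, $0<\rho\le1$, $r\ge0$, $\beta>0$, $\ell_i^0\ge0$ and $\kappa^0_i\in\mathbb R$.*

The inequality $\ell^0_i\ge0$ is the Feller condition, so $Y$ stays in $\mathcal Y$. We also assume one of two specifications, with constants $a_i>0$.

$\mathbf B_1)$ *$\mu_i(y)=r+a_i$ for all $i$.*

$\mathbf B_2)$ *$\mu_i(y)=r+a_iy_i^2$ for all $i$.*

### 2.2 The HJB equation

Set
$$q=\frac1{1-\rho^2\gamma},\quad p=1-q,\quad \chi=q(1-\gamma),\quad \beta_*=\frac{|\gamma|\beta\sqrt{1-\rho^2}}{1-\gamma},\quad A_i=\frac{|\gamma|\,a_i^2}{q(1-\gamma)^2\beta^2}.$$
Both $p$ and $q$ lie in $(0,1)$. As in [4, 19], substituting $x^\gamma h^\chi(t,y)/\gamma$ into the Hamilton–Jacobi–Bellman (HJB) equation gives
$$h_t+Lh+h^p/q=0,\qquad h(T,\cdot)=1,\tag{2.1}$$
where
$$L=\sum_{i=1}^m\Big(\frac{\beta^2}2\partial_i^2+\alpha_i\partial_i\Big)+Q,\qquad \alpha_i(y)=\frac{\beta^2(\ell_i+1/2)}{y_i}-\kappa_iy_i .$$
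With $Q_0=|\gamma|r/\chi$, the coefficients are as follows.

| | $\ell_i$ | $\kappa_i$ | $-Q(y)$ |
|---|---|---|---|
| $\mathbf B_1)$ | $\ell_i^0+\beta_*a_i/\beta^2$ | $\kappa_i^0$ | $Q_0+\frac{\beta^2}2\sum_i A_iy_i^{-2}$ |
| $\mathbf B_2)$ | $\ell_i^0$ | $\kappa_i^0-\beta_*a_i$ | $Q_0+\frac{\beta^2}2\sum_i A_iy_i^{2}$ |

In both cases $\ell_i\ge0$ and $Q\le0$.

## 3 Main results

Let $\eta$ solve $d\eta_s=\alpha(\eta_s)\,ds+\beta\,dU_s$ with $\eta_t=y$. Its coordinates are independent and stay positive. Put $\mathcal G_{t,s}=\exp\int_t^sQ(\eta_u)\,du$. The Feynman–Kac mapping of [4] is
$$\mathcal L_f(t,y)=\mathbf E\,\mathcal G_{t,T}+\frac1q\,\mathbf E\int_t^T\mathcal G_{t,s}\,f^p(s,\eta_s)\,ds .$$
We start from a constant $h_0\ge1$ and set $h_n=\mathcal L_{h_{n-1}}$. The choice in [4] is $h_0=1$. We write $\|\cdot\|$ for the supremum norm on $\mathcal K$, and $H=\max\{2,(1+T)^{1/q}\}$.

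**Theorem 3.1.** *Assume $\mathbf B_0)$ and either $\mathbf B_1)$ or $\mathbf B_2)$. The mapping $\mathcal L$ has a unique bounded nonnegative fixed point $h$. It solves (2.1), and $0<h\le H$. The maximum of $J$ is $x^\gamma h^\chi(0,y)/\gamma$, attained by*
$$\pi^*=\frac{\theta-\chi\beta\sqrt{1-\rho^2}\,\mathbf D_y\ln h}{1-\gamma},\qquad c^*=h^{-q}.\tag{3.1}$$
*The error $\Delta_n=h-h_n$ satisfies $\|\Delta_n\|\le Cnp^n$ for $n\ge1$.*

Under $\mathbf B_1)$ define
$$\nu_i=\sqrt{\ell_i^2+A_i}-\ell_i,\qquad \nu=\sum_{i=1}^m\nu_i,\qquad \delta=1-\frac{q\nu}2,$$
and, for $x\ge1$,
$$\omega(x)=\begin{cases}x^{-\delta},&\delta>0,\\ (1+\ln x)^{-1},&\delta=0,\\ 1,&\delta<0.\end{cases}$$
The notation $u_n\asymp v_n$ means that $u_n/v_n$ stays between two positive constants for large $n$.

**Theorem 3.2.** *Under $\mathbf B_0)$ and $\mathbf B_1)$,*
$$\|\Delta_n\|^{1/n}\asymp\omega(n).$$
*In particular, the convergence is super-geometric if and only if $q\nu\le2$. Moreover, there are $\tau_0,y_0>0$ such that $|\Delta_n(t,y)|^{1/n}\asymp\omega(n)$ at every point of*
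$$\mathcal O=\{(t,y)\in\mathcal K:\ T-\tau_0\le t<T,\ \min_iy_i\le y_0\}.$$
*If $h_0\ge h$ on $\mathcal K$, one can take $\mathcal O=[0,T)\times\mathcal Y$.*

For one stock we omit the index $i$.

**Theorem 3.3.** *Assume $\mathbf B_0)$, $\mathbf B_1)$, $m=1$ and $\delta<0$. Then $b_*=A-4/q^2-4\ell/q$ is positive, and*
$$\lim_{n\to\infty}\|\Delta_n\|^{1/n}=\frac{p\,b_*}{A},\qquad \lim_{n\to\infty}|\Delta_n(t,y)|^{1/n}=\frac{p\,b_*}{A+\ell^2}\quad\text{for }(t,y)\in\mathcal O .$$

**Remark 3.1.** Neither $\delta$ nor these ratios depend on the horizon, the interest rate or the $\kappa_i^0$. Shortening the horizon therefore does not restore the super-geometric rate. For one stock, $\delta$ takes every value in $(-\infty,1)$ as $a$ ranges over $(0,\infty)$. For $m\ge2$ and $\delta<0$ we do not identify the ratio.

Under $\mathbf B_2)$, let $T_*(\lambda,u)\in(0,\infty]$ be the earliest explosion time among the equations
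$$g_i'=2\beta^2g_i^2-2\kappa_ig_i+\lambda\beta^2A_i/2,\qquad g_i(0)=u,\qquad 1\le i\le m.\tag{3.2}$$
For $\tau>0$, let $\lambda_*(\tau)\in(0,\infty)$ be the unique solution of $T_*(\lambda,0)=\tau$ (see Section A.2).

**Theorem 3.4.** *Under $\mathbf B_0)$ and $\mathbf B_2)$, for all $t<T$ and $y\in\mathcal Y$,*
$$\limsup_{n\to\infty}|\Delta_n(t,y)|^{1/n}=\frac{p}{1+\lambda_*(T-t)}>0 .$$

Let $(\pi_n^*,c_n^*)$ be given by (3.1) with $h_n$ in place of $h$.

**Corollary 3.5.** *The pointwise assertions of Theorems 3.2–3.4 remain true, under the same assumptions, with $|\pi^*-\pi_n^*|+|c^*-c^*_n|$ in place of $|\Delta_n|$.*

**Remark 3.2.** The slowdown comes from the combination of $\gamma<0$ and an unbounded risk premium. If $Q$ is bounded, or if $0<\gamma<1$, then $h$ and $h_n$ stay away from zero, and the nonlinearity is Lipschitz on their range.

## 4 Properties of the function $h$

From now on $\tau=T-t$ and $P=1-Q\ge1$. The letter $C$ denotes positive constants that do not depend on $n$. For a positive function $u$ put
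$$\mathcal N[u]=\frac{u_t+Lu}{u}+\frac{u^{-q}}q .$$
We call $u$ a subsolution if $\mathcal N[u]\ge0$, and a supersolution if $\mathcal N[u]\le0$. All comparisons with $h$ use Lemma A.1.

**Proposition 4.1.** *The mapping $\mathcal L$ has a unique bounded nonnegative fixed point $h$. It belongs to $\mathbf C^{1,2}(\mathcal K)$, solves (2.1), and satisfies $\mathbf E\,\mathcal G_{t,T}\le h\le H$.*

**Proof.** The mapping is monotone. Since $\mathcal G\le1$, the function $f=(1+\tau)^{1/q}$ satisfies $\mathcal L_f\le f$. The iterates of $0$ therefore increase to a fixed point with the stated bounds.

We use local parabolic regularity [13, Ch. IV]. For bounded $f\ge0$, the function $u=\mathcal L_f$ is locally Hölder on $\mathcal K$. If $f$ is also locally Hölder, then $u\in\mathbf C^{1,2}(\mathcal K)$ and $u_t+Lu+f^p/q=0$. Thus every bounded nonnegative fixed point is a positive classical solution of (2.1). Lemma A.1 gives uniqueness. ∎

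The rest of this section estimates
$$V=c^*/q=h^{-q}/q\ \ge\ H^{-q}/q .$$

### 4.1 Constant excess returns

Assume $\mathbf B_1)$. Put $\mathsf D_i=y_i\partial_i$ and
$$b_i(\sigma)=A_i-\sigma^2-2\ell_i\sigma=(\nu_i-\sigma)(\nu_i+\sigma+2\ell_i).$$
For $u=e^g$,
$$\frac{Lu}u=\sum_i\Big\{\frac{\beta^2}{2y_i^2}\big(\mathsf D_i^2g-b_i(\mathsf D_ig)\big)-\kappa_i\mathsf D_ig\Big\}-Q_0 .\tag{4.1}$$
We record two cases. For real $\sigma_i$, the function $\phi_\sigma=\prod_i(1+y_i^{-2})^{-\sigma_i/2}$ has $\mathsf D_i\ln\phi_\sigma=\sigma_i/(1+y_i^2)$. Hence, uniformly on $\mathcal Y$,
$$L\phi_\sigma=\Big(-\frac{\beta^2}2\sum_i\frac{b_i(\sigma_i)}{y_i^2}+O(1)\Big)\phi_\sigma .\tag{4.2}$$
For complex $\sigma_i$, the function $\psi_\sigma=\prod_iy_i^{\sigma_i}e^{\kappa_iy_i^2/(2\beta^2)}$ satisfies
$$L\psi_\sigma=\Big(-\frac{\beta^2}2\sum_i\frac{b_i(\sigma_i)}{y_i^2}+Q_1(y)\Big)\psi_\sigma ,\tag{4.3}$$
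where $Q_1=\sum_i\big(\kappa_i(1+\ell_i)-\kappa_i^2y_i^2/(2\beta^2)\big)-Q_0$ is real and does not depend on $\sigma$.

**Proposition 4.2.** *Assume $\mathbf B_1)$, and put $\varrho(y)=\prod_iy_i^{\nu_i/\nu}$.*

1. *$V\le CP\,\omega(P)$ on $\mathcal K$.*
2. *$V\ge C^{-1}x\,\omega(x)$ whenever $x=\tau/\varrho^2\ge1$.*
3. *For each $i$, $V\to\infty$ as $\tau/y_i^2\to\infty$, uniformly in the other variables.*
4. *There is $y_*>0$ such that $h(t,y)\le1$ whenever $\min_iy_i\le y_*$.*

**Proof.** (1) We construct subsolutions $u\le1$, for which $c^*\le u^{-q}$. The constant $M$ is large, and $\phi=\phi_{(\nu_1,\dots,\nu_m)}\le1$. By (4.2), $|L\phi|\le C\phi$.

If $\delta<0$, take $u=(MP)^{-1/q}$. The functions $\mathsf D_i\ln P$ and $\mathsf D_i^2\ln P$ are bounded, so $\mathcal N[u]\ge(M/q-C)P\ge0$.

If $\delta>0$, take $u=\phi/M$. Then $\mathcal N[u]\ge M^q/q-C\ge0$, and $u^{-q}\le CP^{q\nu/2}=CP^{1-\delta}$.

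If $\delta=0$, put $\xi=1+|y|^{-2}$ and $\Lambda=1+\ln\xi$, and take $u=\phi\Lambda^{1/q}/M$. Since $q\nu=2$, we have $\phi^{-q}\ge\xi\ge\Lambda$, so $u\le1$. Both $\mathsf D_i\ln\Lambda$ and $\mathsf D_i^2\ln\Lambda$ are $O\big(y_i^2/(|y|^2\Lambda)\big)$. By (4.1),
$$\mathcal N[u]\ge(M^q/q-C)\,\xi/\Lambda\ge0 .$$
Let $y_i$ be the largest coordinate, so that $1+y_i^{-2}\le m\xi$, and put $k=\nu_i/\nu$. Then
$$u^{-q}\le CP^{1-k}\,\frac{\xi^{k}}{1+\ln\xi}\le\frac{CP}{1+\ln P}.$$
The last step uses $\xi\le CP$ and the fact that $x^k/(1+\ln x)$ increases for large $x$.

(2) For $\zeta\ge0$, let $d(\zeta)=\omega(e^\zeta)$ if $\delta\ge0$, and $d(\zeta)=1-2/(q\nu)$ if $\delta<0$. Define $g$ by $g(0)=0$ and $g'=\nu(1-d)/2$. In all three cases $g''\ge0$. Both $e^{qg}$ and $d\,e^\zeta$ are comparable to $e^\zeta\omega(e^\zeta)$, which tends to infinity.

Take $\zeta=\ln(\tau/\varrho^2)$ and $\Psi=Me^{-g(\zeta)}$. Then
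$$\mathsf D_i\ln\Psi=\nu_i(1-d),\qquad \mathsf D_i^2\ln\Psi\le0,\qquad \partial_t\ln\Psi\le\nu/(2\tau).$$
We have $b_i(\nu_i(1-d))\ge\nu_i^2d$. The inequality of arithmetic and geometric means gives $\sum_i(\nu_i/\nu)y_i^{-2}\ge\varrho^{-2}=e^\zeta/\tau$. Therefore
$$\mathcal N[\Psi]\le-\frac{C^{-1}d\,e^\zeta-C}{\tau}+CM^{-q}d\,e^\zeta .$$
Choose $\zeta_0$ large and then $M$ large. Then $\Psi$ is a supersolution on $\{\zeta>\zeta_0\}$, and $\Psi\ge H$ on $\{\zeta=\zeta_0\}$. The closure of this region in $\mathcal K$ does not meet $\{t=T\}$. Hence $h\le\Psi$ there, which proves the claim for $x>e^{\zeta_0}$. For smaller $x$ use $V\ge H^{-q}/q$.

(3) Removing all stocks except the $i$th increases $Q$ and does not change $\eta^i$. It therefore increases $h$. Apply (2) to this one-stock market.

(4) Fix a smooth function $\Gamma\ge0$ that vanishes on $(-\infty,0]$, tends to infinity at $+\infty$, and has bounded first and second derivatives. Put $\Psi=\exp\big(\epsilon\,\Gamma(\ln(y_i/y_*))\big)\ge1$ with $\epsilon\le1$. By (4.1),
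$$\mathcal N[\Psi]\le\frac{\beta^2(C\epsilon-A_i)}{2y_i^2}+C,$$
with $C$ independent of $y_*$. For small $\epsilon$ and $\bar y$, this is negative on $\{y_i<\bar y\}$. Take $y_*$ so small that $\Psi\ge H$ at $y_i=\bar y$. Then $h\le\Psi=1$ for $y_i\le y_*$. ∎

**Proposition 4.3.** *Assume $\mathbf B_1)$, $m=1$ and $\delta<0$, so that $b_*=b(2/q)>0$. For every $t_1<T$,*
$$\limsup_{y\to0}\ \sup_{t\le T}\,y^2V(t,y)\le\frac{\beta^2b_*}2\le\liminf_{y\to0}\ \inf_{t\le t_1}y^2V(t,y).$$

**Proof.** Let $k>q\beta^2b_*/2$, and put $u=(y^2/k)^{1/q}e^{-x}$ with $x=(y/\bar y)^\epsilon$. For $g=\ln u$ we have $\mathsf Dg=2/q-\epsilon x$ and $\mathsf D^2g=-\epsilon^2x$. So for small $\epsilon$,
$$\mathsf D^2g-b(\mathsf Dg)\ge-b_*(1+qx)\ge-b_*e^{qx}.$$
The remaining terms of (4.1) are at least $-C(1+x)\ge-C_\epsilon\bar y^2y^{-2}e^{qx}$, while $u^{-q}=ky^{-2}e^{qx}$. For small $\bar y$, the function $u$ is therefore a subsolution with $u\le1$. This gives $y^2c^*\le ke^{qx}$ and the first inequality.

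Next let $2/q<\sigma<\nu$ and $0<k<q\beta^2b(\sigma)/2$. On $\{y^2<\epsilon\tau\}$ put
$$\Psi=(y^2/k)^{1/q}+M(y^2/\tau)^{\sigma/2}.$$
Since $b$ decreases on $[0,\infty)$, for small $\epsilon$ each of the two summands $\psi$ satisfies
$$\frac{\psi_t+L\psi}\psi\le-\frac{\beta^2b(\sigma)}{2y^2}+\frac C\tau\le-\frac k{qy^2}.$$
Also $\Psi^{-q}\le k/y^2$, so $\Psi$ is a supersolution. If $M\epsilon^{\sigma/2}\ge H$, then $h\le\Psi$ in this region. Finally, $y^2\Psi^{-q}\to k$ as $y\to0$, uniformly in $t\le t_1$. Letting $\sigma\downarrow2/q$ allows $k$ to approach $q\beta^2b_*/2$. ∎

### 4.2 Excess returns proportional to the variance

**Proposition 4.4.** *Assume $\mathbf B_2)$.*

1. *$V\le C-Q$ on $\mathcal K$.*
2. *For every $\epsilon\in(0,1)$, $V\ge-(1-\epsilon)Q-C_\epsilon$ when $t\le T-\epsilon$.*
3. *$h\le1+Ce^{-2\sigma|y|^2}$ for some $\sigma>0$.*

**Proof.** Put $\mathcal A=L-Q$. We have $|\mathcal AQ|+|\mathbf D_yQ|^2\le CP$. For each $k>0$ it follows that
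$$|\mathcal A(M-Q)^{-k}|\le C_k(M-Q)^{-k},\quad\text{uniformly in }M\ge1 .$$

(1) The function $u=(q(M-Q))^{-1/q}$ has $\mathcal N[u]\ge M-C$. For large $M$ it is a subsolution with $u\le1$.

(2) On $\{\tau P>N\}$ take
$$\Psi=\big((1-\epsilon/2)qP\big)^{-1/q}+M(\tau P)^{-2/q}.$$
For large $N$, each summand $\psi$ satisfies $(\psi_t+L\psi)/\psi\le-P+C/\tau\le-(1-\epsilon/2)P$. So $\Psi$ is a supersolution, and $h\le\Psi$ once $MN^{-2/q}\ge H$. When $\tau\ge\epsilon$ and $P\to\infty$, the second summand is negligible compared with the first.

(3) For small $\sigma$ and large $N$, both $\psi=1$ and $\psi=e^{-2\sigma|y|^2}$ satisfy $L\psi\le-\psi/q$ on $\{|y|>N\}$. So $1+Me^{-2\sigma|y|^2}$ is a supersolution there. For large $M$ it exceeds $H$ on $\{|y|\le N\}$. ∎

## 5 Properties of the mapping $\mathcal L$

Define the positive linear operator
$$Kf(t,y)=\mathbf E\int_t^T\mathcal G_{t,s}\,(Vf)(s,\eta_s)\,ds .$$
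For $u\ge0$,
$$\mathcal L_{hu}=\mathbf E\,\mathcal G_{t,T}+K(hu^p),\qquad h=\mathbf E\,\mathcal G_{t,T}+Kh .\tag{5.1}$$

**Lemma 5.1.** *Let $\Phi\ge1$ be smooth on $\mathcal Y$, and suppose that $V\Phi\le\vartheta(\lambda\Phi-L\Phi)$ on $\mathcal K$ for some $\lambda,\vartheta>0$. Then $K^j1\le\vartheta^je^{\lambda T}\Phi$ for all $j\ge0$.*

**Proof.** Itô's formula, localization and monotone convergence give
$$\mathbf E\int_t^T\mathcal G_{t,s}\,e^{\lambda(T-s)}(\lambda\Phi-L\Phi)(\eta_s)\,ds\le e^{\lambda\tau}\Phi(y).$$
Hence $K(e^{\lambda\tau}\Phi)\le\vartheta e^{\lambda\tau}\Phi$, and we iterate. ∎

Under either specification $V\le CP$. Taking $\Phi=1$ and $\lambda=1$, we get
$$K^n1\le C^n,\qquad n\ge1.\tag{5.2}$$

The next result reduces the nonlinear iteration to the powers of $K$. Put
$$\varphi_+=\min\{(h_0-h)^+,h\},\qquad\varphi_-=(h-h_0)^+ .$$
Note that $\varphi_+=h$ wherever $h\le1/2$.

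**Proposition 5.2.** *For $n\ge1$ we have $\|\Delta_n\|\le Cnp^n$ and*
$$p^n\big(H^{-1}K^n\varphi_+-HK^n\varphi_-\big)\le|\Delta_n|\le Cp^nK^n1 .\tag{5.3}$$

**Proof.** Let $f_0=\min\{h_0,2h\}$ and $f_n=\mathcal L_{f_{n-1}}$. Then $f_0-h=\varphi_+-\varphi_-$ and $H^{-1}\le f_0/h\le H$. By (5.1) and induction,
$$H^{-p^n}\le f_n/h\le H^{p^n},\qquad h_n\ge f_n .$$
The mean value theorem gives
$$f_{n+1}-h=pK\big(k_n(f_n-h)\big),\qquad H^{-qp^n}\le k_n\le H^{qp^n},$$
for some functions $k_n$. Since $\sum_nqp^n=1$, applying these positive linear operators to $\varphi_+$ and $\varphi_-$ separately bounds $f_n-h$ from below by the left side of (5.3). The same bound then holds for $h_n-h$. The recursion for $h_n-h$ has weights in $(0,H^{qp^n}]$, which gives the right side of (5.3).

For the uniform estimate, note first that $h-h_n\le H(1-H^{-p^n})\le Cp^n$. By (5.1), $\mathcal L_{hu}/h$ is an average of the values $1$ and $u^p$. Jensen's inequality and induction give
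$$h_n/h\le(1+K^nh_0/h)^{p^n}.$$
Use (5.2) and the inequality $x^a-1\le ax^a\ln x$ for $x\ge1$, $a>0$. This yields
$$h_n-h\le p^n\,h^{1-p^n}(h+C^n)^{p^n}\ln(1+C^n/h)\le Cnp^n,$$
because $h\le H$ and $1-p^n\ge q$. ∎

Lower bounds come from the following lemma, in which the test function may move at each step.

**Lemma 5.3.** *Let $0\le t_0<t_1\le T$ and $\lambda,\vartheta>0$. For $0\le j\le n$, let $w_j:\mathcal Y\to[0,1]$ be smooth on a compact box $\Pi_j\subset\mathcal Y$ and vanish outside its interior. Suppose that*
$$\vartheta(\lambda w_{j+1}-Lw_{j+1})\le Vw_j\quad\text{on }[t_0,t_1]\times\Pi_{j+1},\qquad j<n .$$
*Put $\bar w_j(s,y)=e^{-\lambda(s-t_0)}w_j(y)\mathbf 1_{[t_0,t_1]}(s)$. Then for $0\le k\le n$,*
$$K^n\bar w_0\ge\vartheta^kK^{n-k}\bar w_k-\mathcal R_n,\qquad \mathcal R_n=e^{-\lambda(t_1-t_0)}\sum_{j=1}^n\vartheta^jK^{n-j}1 .$$

**Proof.** Start in $[t_0,t_1]\times\Pi_{j+1}$, and apply Itô's formula to $\mathcal G\,\bar w_{j+1}$ up to the earlier of $t_1$ and the exit time from the box. This gives
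$$\vartheta\bar w_{j+1}\le K\bar w_j+\vartheta e^{-\lambda(t_1-t_0)} .$$
At all other points this inequality is trivial. Apply $\vartheta^jK^{n-j-1}$ and sum over $j<k$. ∎

It remains to control the negative term in (5.3).

**Proposition 5.4.** *Assume $\mathbf B_1)$. There is a set $\mathcal O$ as described in Theorem 3.2 on which*
$$|\Delta_n|\ge(2H)^{-1}p^nK^n\varphi_+\quad\text{for all }n\ge1 .\tag{5.4}$$

**Proof.** If $h_0\ge h$, then $\varphi_-=0$ and (5.3) suffices. In general, put $u_n=K^n(\varphi_+-2H^2\varphi_-)$. By (5.3) it is enough to show that $u_n\ge0$ on
$$\overline{\mathcal O}=[T-\tau_0,T]\times\{\min_iy_i\le y_0\}.$$

*Choice of constants.* Take $y_*$ from Proposition 4.2(4), and $C_1,k_1$ from (A.1) and (A.2). Choose $y_0\le y_*/2$ with $3C_1y_0^2\le k_1/2$. Let $M$ bound $V$ on $\{\min_iy_i\ge y_0\}$. By Proposition 4.2(3) there is $\epsilon>0$ such that, for each $i$,
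$$V(s,z)\ge3M\ \text{ and }\ h(s,z)\le1/2\qquad\text{if }z_i^2\le12\epsilon^2(T-s).\tag{5.5}$$
We require $\tau_0\le T$ and $2\epsilon\sqrt{\tau_0}\le y_0$. One more condition on $\tau_0$, independent of $n$, is imposed at the end.

*Induction.* On $\overline{\mathcal O}$ we have $\varphi_-=0$, so $u_0\ge0$. Suppose that $u_j\ge0$ there for all $j<n$. Stop $\eta$ when $\min_i\eta^i$ reaches $y_0$, and recall that $u_n(T,\cdot)=0$. By the strong Markov property, it suffices to prove $u_n(t,y)\ge0$ when $0<\tau\le\tau_0$ and $\min_jy_j=y_i=y_0$. We compare the two terms of $u_n=Ku_{n-1}^+-Ku_{n-1}^-$.

*The negative term.* For $j<n$ and times after $T-\tau_0$, the induction hypothesis gives $Vu_j^-\le Mu_j^-$. Also $u_{j+1}^-\le Ku_j^-$ and $u_0^-(s,z)\le2H^3\mathbf 1_{\{z_i>y_*\}}$. Iterating and using (A.2), we obtain
$$Ku^-_{n-1}(t,y)\le C\,\frac{(M\tau)^n}{n!}\,e^{-k_1/\tau}.\tag{5.6}$$

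*The positive term.* Put $t_0=t+\tau/3$, $t_1=t+2\tau/3$ and $I=[\epsilon\sqrt\tau,2\epsilon\sqrt\tau]$. The strip $[t_0,t_1]\times\{z_i\in I\}$ lies in $\overline{\mathcal O}$. By (5.5), $V\ge3M$ and $u_0=h$ on it. For $1\le j<n$ and $(s,z)$ in the strip, stop at the exit from the strip and discard the nonnegative boundary term:
$$u_j(s,z)\ge3M\int_s^{t_1}\mathbf E\big[\mathcal G_{s,v}\,u_{j-1}(v,\eta_v);\ \eta^i\in I\text{ on }[s,v]\big]\,dv .$$
Iterate this bound and use $h(s,\cdot)\ge\mathbf E\,\mathcal G_{s,T}$. The time simplex has volume $(\tau/3)^n/n!$, so
$$Ku^+_{n-1}(t,y)\ge\frac{(M\tau)^n}{n!}\,\mathbf E\big[\mathcal G_{t,T};\ \eta^i\in I\text{ on }[t_0,T]\big].$$

The last expectation factorizes over the coordinates. For $j\ne i$, the factor increases with $y_j\ge y_0$ by pathwise comparison, so it is at least $C^{-1}$. For coordinate $i$, (A.1) shows that the paths lying in the middle third of $I$ at time $t_0$ have Feynman–Kac weight at least $C^{-1}e^{-3C_1y_0^2/\tau}$.

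From there, $\eta^i$ stays in $I$ until $T$ with probability at least $C^{-1}$. Indeed, after scaling space by $\sqrt\tau$ and time by $\tau$, it has diffusion coefficient $\beta$ and a drift that is bounded on $[\epsilon,2\epsilon]$ uniformly in $\tau$. On this event $\int_{t_0}^T(\eta^i_s)^{-2}ds\le\epsilon^{-2}$. Therefore
$$Ku^+_{n-1}(t,y)\ge C^{-1}\,\frac{(M\tau)^n}{n!}\,e^{-k_1/(2\tau)}.\tag{5.7}$$
The constants in (5.6) and (5.7) do not depend on $n$, $t$, $y$ or $\tau_0$. For small $\tau_0$ the right side of (5.7) is the larger one, which completes the induction. ∎

## 6 Verification theorem

We use the duality argument of [10].

**Theorem 6.1.** *The strategy (3.1) is optimal, with value $x^\gamma h^\chi(0,y)/\gamma$.*

**Proof.** The strategy has continuous paths, so it is admissible. Let $X^*$ be its wealth. Put $k=x^{\gamma-1}h^\chi(0,y)$ and $Z_t=k^{-1}(X^*_t)^{\gamma-1}h^\chi(t,Y_t)$. Itô's formula and (2.1) give
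$$dZ_t=Z_t\big(-r\,dt-\theta'dW_t+\chi\beta\rho\,(\mathbf D_y\ln h)'dW^\perp_t\big),\qquad Z_0=1 .$$
For every strategy, $Z_tX_t+\int_0^tZ_sc_sX_s\,ds$ is then a nonnegative local martingale. Hence
$$\mathbf E\Big(\int_0^TZ_tc_tX_t\,dt+Z_TX_T\Big)\le x.\tag{6.1}$$
For the candidate strategy,
$$Z_tX_t^*=x\,Z_t^{\gamma/(\gamma-1)}\big(h(t,Y_t)/h(0,y)\big)^q .$$
Here $h$ is bounded, $Z$ is a supermartingale, and $0<\gamma/(\gamma-1)<1$. So $ZX^*$ is uniformly integrable over stopping times, and (6.1) is an equality for this strategy.

Finally, $(c_t^*X_t^*)^{\gamma-1}=kZ_t$ and $(X_T^*)^{\gamma-1}=kZ_T$. Concavity of $x^\gamma/\gamma$ and (6.1) give $J(x,y,\pi,c)\le J(x,y,\pi^*,c^*)=kx/\gamma$. ∎

## 7 Proofs

Theorem 3.1 follows from Propositions 4.1 and 5.2 and Theorem 6.1.

### 7.1 Proof of Theorem 3.2

*Upper bound.* The function $\omega$ is nonincreasing and $x\omega(x)$ is nondecreasing. Considering $P\ge n$ and $P<n$ separately, Proposition 4.2(1) gives $V\le C_2\,\omega(n)(n-Q)$ for some $C_2\ge1$. Lemma 5.1 with $\Phi=1$ and $\lambda=n$ yields
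$$K^j1\le(C_2\,\omega(n))^je^{nT},\qquad j\ge0.\tag{7.1}$$
Taking $j=n$ and using (5.3), we get $\|\Delta_n\|^{1/n}\le C\omega(n)$.

*Lower bound.* Fix $(t,y)\in\mathcal O$, and put $t_0=t+\tau/3$ and $t_1=t+2\tau/3$. On the box $\Pi=n^{-1/2}[1,e^\pi]^m$ define
$$w(z)=k\prod_i e^{\kappa_iz_i^2/(2\beta^2)}(\sqrt n\,z_i)^{-\ell_i}\sin\ln(\sqrt n\,z_i),$$
where the constant $k>0$ ensures $w\le1$ for all $n$. This is a linear combination of the functions $\psi_\sigma$ with $\sigma_i=-\ell_i\pm\mathrm i$, for which $b_i(\sigma_i)=A_i+\ell_i^2+1$. So (4.3) gives $-Lw\le Cnw$ on $\Pi$. By Proposition 4.2(2), $V\ge C^{-1}n\,\omega(n)$ on $[t_0,t_1]\times\Pi$ for large $n$.

For any $N\ge1$, Lemma 5.3 therefore applies with
$$w_j=w,\qquad\lambda=Nn,\qquad\vartheta=\omega(n)/(C_3N),$$
where $C_3\ge1$ does not depend on $N$. By (7.1), $\mathcal R_n\le n\big(C_2\,\omega(n)e^{T-N\tau/3}\big)^n$. Fix $N$ so large that this is at most $n2^{-n}\vartheta^n$.

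The box has polynomial size in $1/n$, so (A.1) gives $K\bar w_{n-1}(t,y)\ge n^{-C}$. Lemma 5.3, stopped at index $n-1$, now yields $K^n\bar w_0(t,y)\ge n^{-C}\vartheta^n$ for large $n$.

On $[t_0,t_1]\times\Pi$ we have $n^{-C}\le h\le1/2$, by parts (1) and (2) of Proposition 4.2. Hence $\varphi_+\ge n^{-C}\bar w_0$. By (5.4),
$$|\Delta_n(t,y)|\ge n^{-C}(p\vartheta)^n .$$
This proves the pointwise lower bound, and with it the uniform one. ∎

### 7.2 Proof of Theorem 3.3

*Upper bounds.* Fix $0<\epsilon<b_*$. Propositions 4.2(1) and 4.3 give $V\le\beta^2(b_*+\epsilon)/(2y^2)+C_\epsilon$. For a large constant $\lambda$, Lemma 5.1 applies with $\Phi=1$ and $\vartheta=(b_*+\epsilon)/A$. By (4.2) it also applies with $\Phi=(1+y^{-2})^{\ell/2}$ and $\vartheta=(b_*+\epsilon)/(A+\ell^2)$. Both upper bounds follow from (5.3) as $\epsilon\to0$.

*Test functions.* Suppose that $v\ge0$ and $\sigma\in\mathbb C$ satisfy
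$$\operatorname{Im}\sigma>0,\qquad v\operatorname{Im}\sigma\le\pi,\qquad G:=(b(\sigma)+\epsilon)e^{v\sigma}\in(0,\infty).\tag{7.2}$$
Put $x_j=ne^{jv}y$ and $\Pi_j=\{y:1\le x_j\le e^{\pi/\operatorname{Im}\sigma}\}$. On $\Pi_j$ define
$$w_j=\psi(y)\operatorname{Im}x_j^\sigma,\qquad \psi(y)=k\,e^{\kappa y^2/(2\beta^2)},$$
where the constant $k>0$ ensures $w_j\le1$.

All the boxes lie in $(0,C/n]$. With $\lambda=n^{3/2}$ and $n$ large, we thus have $\lambda-Q_1\le\epsilon\beta^2/(2y^2)$ on them. By (4.3), on $\Pi_{j+1}$,
$$\lambda w_{j+1}-Lw_{j+1}\le\frac{\beta^2\psi}{2y^2}\operatorname{Im}\big[(b(\sigma)+\epsilon)x_{j+1}^\sigma\big]=\frac{\beta^2G\psi}{2y^2}\operatorname{Im}x_j^\sigma\le\frac{\beta^2G}{2y^2}\,w_j .$$
The last inequality holds because $\operatorname{Im}x^\sigma\le0$ for $e^{-v}\le x\le1$.

By Proposition 4.3, Lemma 5.3 applies for any fixed $t_0<t_1<T$ and large $n$, with $\vartheta=(b_*-\epsilon)/G$. By (5.2), $\mathcal R_n\le C^ne^{-(t_1-t_0)n^{3/2}}$, which decays faster than any geometric sequence. As in Section 7.1, $\varphi_+\ge n^{-C}\bar w_0$.

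*The pointwise ratio.* Take $v=0$ and $\sigma=-\ell+\mathrm i\sqrt\epsilon$, so that $G=A+\ell^2+2\epsilon$. Choose $t_0,t_1$ as in Section 7.1. Again $K\bar w_{n-1}(t,y)\ge n^{-C}$ by (A.1), and hence $|\Delta_n(t,y)|\ge n^{-C}(p\vartheta)^n$ on $\mathcal O$ for large $n$. Let $\epsilon\to0$.

*The uniform ratio.* Take $v=2\ell/(A+\epsilon)$. Near $\sigma=0$,
$$(b(\sigma)+\epsilon)e^{v\sigma}=A+\epsilon-(1+\ell v)\sigma^2+O(\sigma^3).$$
This analytic function has a strict local maximum at $0$ along the real axis. It therefore takes every real value slightly above $A+\epsilon$ at a pair of small conjugate nonreal points. So (7.2) can be met with $G\le A+2\epsilon$.

Take $t_0=T-\tau_0$ and $t_1=T-\tau_0/2$. For large $n$, the set $\{t_0\}\times\Pi_n$ lies in $\mathcal O$, and $\sup w_n\ge C^{-1}$. Lemma 5.3, taken to index $n$, and (5.4) give $\|\Delta_n\|\ge n^{-C}(p\vartheta)^n$. Let $\epsilon\to0$. ∎

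### 7.3 Proof of Theorem 3.4

Write $\lambda_*=\lambda_*(\tau)$. For $f\ge0$ and $z>0$, the Markov property and Tonelli's theorem give
$$\sum_{n\ge1}z^nK^nf(t,y)=z\int_t^T\mathbf E\Big[e^{\int_t^s(Q+zV)\,du}\,(Vf)(s,\eta_s)\Big]ds.\tag{7.3}$$
By Proposition 4.4(1), $Q+zV\le Cz-(z-1)Q$, and $V\le C_ue^{u|y|^2}$ for each $u>0$.

Let $1<z<1+\lambda_*$. Then $T_*(z-1,u)>\tau$ for small $u>0$. By Lemma A.3, (7.3) is finite for $f=1$. With (5.3) this proves the upper bound. The bound is locally uniform on $[t,T]\times\mathcal Y$.

For the lower bound, parts (1) and (3) of Proposition 4.4 give $V\varphi_-\le Ce^{-\sigma|y|^2}$. Since $T_*(\lambda_*,-\sigma)>\tau$, every $z>1+\lambda_*$ close enough to $1+\lambda_*$ satisfies $T_*(z-1,-\sigma)>\tau$. Fix such a $z$. Then (7.3) is finite for $f=\varphi_-$.

Choose $\epsilon>0$ so small that $\lambda=z(1-\epsilon)-1$ is positive and $T_*(\lambda,-\epsilon)<\tau-\epsilon$. For $s\le T-\epsilon$, Proposition 4.4(2) gives $Q+zV\ge-\lambda Q-C$. It also shows that $h\le1/2$ outside a bounded set of $y$. There $V\varphi_+=h^p/q$, which is at least $C^{-1}e^{-\epsilon|y|^2}$ by Proposition 4.4(1). Hence
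$$V\varphi_+\ge C^{-1}e^{-\epsilon|y|^2}-Ce^{-\sigma|y|^2}\qquad\text{for }s\le T-\epsilon .$$
Integrate this against $\exp(-\lambda\int_t^sQ\,du)$, in expectation and over $s\in[t,T-\epsilon]$. By Lemma A.3 the first term gives infinity and the second a finite number. So (7.3) is infinite for $f=\varphi_+$.

By (5.3), $\sum_n(z/p)^n|\Delta_n(t,y)|=\infty$. Letting $z\downarrow1+\lambda_*$ completes the proof. ∎

### 7.4 Proof of Corollary 3.5

The functions $h$ and $h_n$ are bounded above, and locally bounded away from zero, uniformly in $n$. Thus $|c^*-c_n^*|$ is locally comparable to $|\Delta_n|$, which gives the lower bounds.

For $n\ge1$ we have $(\partial_t+L)\Delta_n=(h_{n-1}^p-h^p)/q$ and $\Delta_n(T,\cdot)=0$. The local gradient estimate [13, Ch. IV] gives
$$|\mathbf D_y\Delta_n(t,y)|\le C\sup_{[t,T]\times\Pi}\big(|\Delta_n|+|\Delta_{n-1}|\big)$$
for a compact neighbourhood $\Pi$ of $y$. All the upper bounds proved above are uniform on such sets, so they pass to $\pi^*-\pi_n^*$. ∎

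## 8 Numerical example

We evaluate $\delta$ for $m$ identical stocks under $\mathbf B_1)$. Take $\gamma=-1$, $\rho=1$, $\beta=0.1$, $\ell_i^0=0$, $\kappa_i^0=0.25$ and $a_i=0.06$. The relative risk aversion is $2$, the long-run variance is $0.04$, and the Feller condition holds with equality. Then $p=q=1/2$, $A_i=0.18$ and $\delta=1-m\sqrt{0.18}/4$.

| $m$ | $1$ | $5$ | $9$ | $10$ |
|---|---|---|---|---|
| $\delta$ | $0.894$ | $0.470$ | $0.045$ | $-0.061$ |

The convergence is super-geometric for up to nine stocks, and geometric for ten or more. Larger values of $\ell_i^0$ raise this threshold. These statements are asymptotic and do not predict the accuracy of the first few iterations.

## Appendix

### A.1 A comparison principle

**Lemma A.1.** *Let $O$ be relatively open in $[0,T)\times\mathcal Y$, with closure $\overline O$ in $\mathcal K$. Let $u$ and $v$ be positive and continuous on $\overline O$, and of class $\mathbf C^{1,2}$ in $O$. Suppose that $u$ is a bounded subsolution in $O$, that $v$ is a supersolution in $O$, and that $u\le v$ on $\overline O\setminus O$. Then $u\le v$ in $O$.*

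**Proof.** Start $\eta$ at $(t,y)\in O$. Before the exit from $O$, put $\Lambda_s=\int_t^su^{-q}(s',\eta_{s'})\,ds'$, and let $\mathcal E$ be the stochastic exponential of $\beta\int_t^\cdot(\mathbf D_y\ln u)'dU$. Since $\mathcal N[u]\ge0$ and $Q\le0$, Itô's formula gives
$$u(s,\eta_s)\ge u(t,y)\,\mathcal E_s\,e^{-\Lambda_s/q}.$$
As $u$ is bounded, $\mathcal E_se^{-\Lambda_s}\le C\mathcal E_s^p$.

Put $w=1-(v/u)^q$ and $\widetilde{\mathcal A}=L-Q+\beta^2(\mathbf D_y\ln u)'\mathbf D_y$. The two differential inequalities give
$$(\partial_t+\widetilde{\mathcal A})\frac vu\le\frac vu\cdot\frac{u^{-q}-v^{-q}}q .$$
Since $x^q$ is concave, it follows that $(\partial_t+\widetilde{\mathcal A})w\ge u^{-q}w$. Hence $\mathcal E_se^{-\Lambda_s}w(s,\eta_s)$ is a local submartingale.

Let $\varsigma_k$ be the exit times from compact sets that exhaust $O$. Then $\mathbf E\,\mathcal E_{\varsigma_k}=1$, and Hölder's inequality gives
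$$w(t,y)\le C\,\mathbf E\big[\mathcal E_{\varsigma_k}^p\,w^+(\varsigma_k,\eta_{\varsigma_k})\big]\le C\Big(\mathbf E\,w^+(\varsigma_k,\eta_{\varsigma_k})^{1/q}\Big)^q .$$
The points $(\varsigma_k,\eta_{\varsigma_k})$ converge to a point of $\overline O\setminus O$, where $w^+=0$. Since $w^+\le1$, the right side tends to zero. ∎

### A.2 Properties of the process $\eta$

Under $\mathbf B_1)$, let $\mathbf p_i(s,y,z)$ be the transition density of $\eta^i$ killed at rate $\beta^2A_i/(2(\eta^i)^2)$. The kernel of $f\mapsto\mathbf E\,\mathcal G_{t,t+s}f(\eta_{t+s})$ is $e^{-Q_0s}\prod_i\mathbf p_i$.

**Lemma A.2.** *Assume $\mathbf B_1)$. There is $C_1$ such that for $0<s\le T$ and $y,z>0$,*
$$\mathbf p_i(s,y,z)\ge\frac1{Cz}\Big(\frac yz\Big)^{\nu_i}\Big(\frac{z^2}s\Big)^{\ell_i+\nu_i+1}e^{-C_1(y^2+z^2)/s}.\tag{A.1}$$
*For every $y_*>0$ there is $k_1>0$ such that, whenever $\eta^i_t\le y_*/2$,*
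$$\mathbf P\Big(\max_{t\le s\le T}\eta^i_s\ge y_*\Big)\le Ce^{-k_1/\tau}.\tag{A.2}$$

**Proof.** Put $l=\ell_i+\nu_i$. The function $y^{\nu_i}$ is an eigenfunction of the killed generator, with eigenvalue $-\kappa_i\nu_i$. The associated Girsanov transformation replaces $\ell_i$ by $l$. The resulting process is a deterministically rescaled and time-changed Bessel process of index $l$. The Bessel density [16, Ch. XI] gives
$$\mathbf p_i(s,y,z)=e^{-\kappa_i\nu_is}\Big(\frac yz\Big)^{\nu_i}\frac z{\hat s}\Big(\frac z{\hat y}\Big)^{l}e^{-(\hat y^2+z^2)/(2\hat s)}I_l\Big(\frac{\hat yz}{\hat s}\Big),$$
where $\hat y=ye^{-\kappa_is}$ and $\hat s=\beta^2\int_0^se^{-2\kappa_iu}du$. The bound $I_l(x)\ge C^{-1}x^l$ proves (A.1).

For (A.2), pathwise comparison allows us to start at $y_*/2$. The drift is bounded on $[y_*/4,y_*]$, so the Gaussian bound for the exit time from this interval applies. ∎

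Under $\mathbf B_2)$, the explosion time of the $i$th equation in (3.2) is
$$\int_u^\infty\frac{dg}{2\beta^2g^2-2\kappa_ig+\lambda\beta^2A_i/2}$$
if the denominator is positive on $[u,\infty)$, and is infinite otherwise. Thus $T_*$ is continuous with values in $(0,\infty]$. It is nonincreasing in both arguments, and strictly decreasing where it is finite. Also $T_*(0,0)=\infty$ and $T_*(\lambda,0)\to0$ as $\lambda\to\infty$, so $\lambda_*(\tau)$ is well defined.

The last lemma is the affine transform formula for real exponential moments [6, Section 3], applied to the independent square-root processes $(\eta^i)^2$ and their time integrals.

**Lemma A.3.** *Assume $\mathbf B_2)$, and let $\lambda\ge0$ and $u\in\mathbb R$. The expectation*
$$\mathbf E\exp\Big(-\lambda\int_t^{t+s}Q(\eta_v)\,dv+u|\eta_{t+s}|^2\Big)$$
*is finite if and only if $s<T_*(\lambda,u)$. In that case it equals $\exp\big(g_0(s)+\sum_ig_i(s)y_i^2\big)$, where the $g_i$ solve (3.2) and $g_0$ is continuous.*
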